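# A superpolynomial quantum speedup for matrix scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matrix scaling one multiplies the rows and columns of a non-negative $n\times n$ matrix by positive numbers so as to reach given row and column sums. The known quantum speedups for this problem are polynomial, and Gribling and Nieuwboer showed that they disappear when the scaling vectors must be written down to high precision. We show that a superpolynomial speedup is possible if one asks instead for an entry of the scaled matrix, or for a sample from one of its rows.

Let $\kappa$ bound the scaling factors and let $\gamma$ be the spectral gap of the scaled matrix. We prove that classical algorithms need $(\log n)^{\Omega(\log\kappa)}$ queries for either task, even for constant gap and constant error. We then give a quantum algorithm that samples with error $\varepsilon$ in time $\mathrm{poly}(\kappa,1/\gamma,\log n,\log(1/\varepsilon))$, and one that estimates entries at an extra cost of $1/\varepsilon$. For $\kappa=\log n$ the separation is quasi-polynomial. A new analysis of Newton's method shows that no larger separation is possible for sparse matrices at constant error.

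The quantum algorithm reads the solution of the non-linear scaling equations off the resolvent of a single linear operator. It applies equally to operator scaling, whose well-conditioned version in exponentially large dimension we show to be BQP-complete.

## 1 Introduction

Given a non-negative matrix, can its rows and columns be multiplied by positive numbers so that their sums take prescribed values? Finding such numbers is the matrix scaling problem. It underlies entropic optimal transport, the fitting of contingency tables, and deterministic approximations of the permanent; see the survey [Ide16]. It is also the commutative case of operator scaling [GGOW20].

To fix notation, let $A\in\mathbb R_{\ge0}^{n\times n}$ have $m$ non-zero entries. Let $r,c\in\mathbb R^n$ be probability vectors with entries at least $1/\mathrm{poly}(n)$. We write $A(x,y)=(A_{ij}e^{x_i+y_j})_{i,j}$ and call $e^{x_i},e^{y_j}$ the *scaling factors*. The pair $(x,y)$ is an *exact scaling* if $A(x,y)$ has row sums $r$ and column sums $c$. It is an *$\varepsilon$-$\ell_1$-scaling* if both hold up to $\ell_1$-error $\varepsilon$. The exact scalings are the minimizers of the convex potential
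$$f(x,y)=\sum_{i,j}A_{ij}e^{x_i+y_j}-\langle r,x\rangle-\langle c,y\rangle ,$$
and they all give the same *scaled matrix* $B=A(x,y)$.

Classically, box-constrained Newton methods find an $\varepsilon$-$\ell_1$-scaling in time $\widetilde O(mR_\infty)$, where $R_\infty$ bounds the $\ell_\infty$-norm of a solution [CMTV17, ALOW17]. Flow algorithms achieve $m^{1+o(1)}$ for inverse-polynomial $\varepsilon$ [CKL+22]. The first quantum algorithm ran in time $\widetilde O(\sqrt{mn}/\varepsilon^4)$ [vAGL+21]. Gribling and Nieuwboer [GN22] obtained $\widetilde O(R_\infty^2\sqrt{mn}/\varepsilon^2)$, and a better summation routine gives $\widetilde O(n^{1.5}/\varepsilon)$ for positive matrices [vAGN24]. These ideas have since been applied to multimarginal transport [ASA+26] and Schrödinger bridges [LN26]. In the other direction, [GN22] proved that $\widetilde\Omega(m)$ quantum queries are needed at precision $\widetilde\Theta(1/m)$, and raised the general question of quantum advantage in high-precision optimization.

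Superpolynomial speedups in linear algebra appear when one asks for only a small part of the solution [HHL09]. There are two reasons to doubt that this can happen for scaling. First, the problem is non-linear, and nesting non-linear maps on block-encoded data generally has a cost exponential in the number of iterations. Second, its linearization is a Laplacian system, and for well-conditioned Laplacian systems classical random walks already compute single coordinates quickly [AKP19]. We show that a superpolynomial speedup exists nevertheless.

We use the usual sparse access model. Every row and column has $d$ slots, where $d=n$ is allowed, and each non-zero entry occupies one slot of its row and one of its column. A query returns the position and value of the entry in a slot, with the corresponding targets, or reports that the slot is empty. All numbers have $\mathrm{polylog}(n)$ bits. We normalize $A$ so that
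$$A_{ij}\le \min(r_i,c_j)/d . \tag{1.1}$$
The algorithms are given two parameters:

- a number $\kappa\ge2$ such that some exact scaling has all scaling factors at most $\kappa$;
- a number $\gamma\in(0,1]$ such that the second singular value of $\mathrm{diag}(r)^{-1/2}B\,\mathrm{diag}(c)^{-1/2}$ is at most $1-\gamma$.

By (1.1) the factors of that scaling are also at least $1/\kappa$, so $\ln\kappa$ plays the role of $R_\infty$. The gap $\gamma$ measures the strong convexity of $f$ at its minimum. We study two *local problems*.

- **Entry estimation.** Given a slot containing $A_{ij}$, output $B_{ij}$ up to a factor $1\pm\varepsilon$, with probability at least $2/3$.
- **Row sampling.** Given $i$, sample from the distribution $(B_{ij}/r_i)_j$ up to total variation distance $\varepsilon$.

In optimal transport, row sampling asks where the optimal plan sends a given point. Time counts queries and elementary gates. The notation $\widetilde O$ hides polylogarithmic factors in $n$, $\kappa$, $1/\gamma$ and the inverse error.

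### 1.1 Lower bounds

Our first result is that the classical complexity is not polynomial in the parameters.

**Theorem 1.1** (Informal version of Theorem 2.5). *Let $162\le\kappa\le\exp((\ln n)^{1/4})$. Every classical randomized algorithm for either local problem makes $(\ln n)^{\Omega(\ln\kappa)}$ queries. This holds for uniform targets, $\gamma=1/2$, $\varepsilon=1/10$ and $d=O(\kappa\ln^3n)$.*

We build a matrix whose scaling factors evaluate a tree of alternating arithmetic and harmonic means. We label the tree by a branching random walk that moves either only at the arithmetic levels or only at the harmonic levels. The two cases give very different values, yet they are hard to tell apart from the leaves. The construction can be stacked $\Omega(\ln\kappa)$ times.

Hiding the answer in the parity of a level, and then stacking, is an idea of Zhan, Kimmel and Hassidim [ZKH12]. They used it for NAND trees; see also [JK17] for the connection with effective resistance. Their classical cost per layer is logarithmic in the height of the layer. The branching random walk makes it polynomial, which is what allows us to match the upper bound below.

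### 1.2 Upper bounds

**Theorem 1.2** (Informal version of Corollaries 3.7 and 3.8). *A quantum computer solves row sampling in time $\mathrm{poly}(\kappa,1/\gamma,\log(n/\varepsilon))$, and entry estimation in time $\mathrm{poly}(\kappa,1/\gamma,\log(n/\varepsilon))/\varepsilon$. Without any gap assumption, it computes any requested coordinate of an $\varepsilon$-$\ell_1$-scaling in time $\mathrm{poly}(\kappa,1/\varepsilon,\log n)$.*

For $\kappa=\ln n$, the instances of Theorem 1.1 therefore take $\mathrm{polylog}(n)$ quantum time but $(\ln n)^{\Omega(\ln\ln n)}$ classical queries. For sampling, the advantage persists at $\varepsilon=1/\mathrm{poly}(n)$, the regime of the lower bound in [GN22]. To our knowledge this is the first superpolynomial quantum speedup for matrix scaling. No quantum random access memory is used beyond the input oracle.

The algorithm starts from the regularized potential $f+t(\langle r,e^x\rangle+\langle c,e^y\rangle)$. Its optimal scaling factors satisfy
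$$u_v=\frac1{t+\sum_wW_{vw}u_w},$$
where $v,w$ range over rows and columns and $W$ is a normalized form of $A$. The same recursion describes the resolvent of a weighted tree, namely the tree of all walks in the support of $A$. If $H$ is the adjacency operator of that tree, then $u_v=\langle v|\,t(t^2+H^2)^{-1}|v\rangle$. A quantum computer can apply functions of $H$ by keeping the walk on a stack. We then show that $u$ is analytic in a disc of inverse-polynomial radius around $t=0$. Extrapolation therefore removes the regularization at polylogarithmic cost.

The resolvent identity is known. The recursion is the Dyson equation of random matrix theory [HRS07], and $H$ is the Fock space model of an operator-valued semicircular element [Shl99]. Its relation to matrix scaling appears in [AEK19], and its relation to the capacity of an operator in [MS24]. Continued fractions on a tree also drive the NAND tree algorithm [FGG08]. Our contribution is to turn the identity into a scaling algorithm, with quantitative control of the limit $t\to0$. A different linearization underlies recent quantum solvers for Riccati equations [RZL26].

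Nothing in this argument needs commutativity.

**Theorem 1.3** (Informal version of Theorem 3.6 and Corollary 3.9). *The exact solution of an $n$-dimensional operator scaling problem can be block-encoded with error $\varepsilon$ in time $\mathrm{poly}(\kappa,1/\gamma,\log(n/\varepsilon))$. For exponentially large $n$ and polynomial $\kappa$ and $1/\gamma$, estimating its entries is BQP-complete.*

For sparse matrix scaling, we determine how large the advantage can be.

**Theorem 1.4** (Informal version of Theorem 4.3). *Let $s=d\kappa\ln(n)/(\gamma\varepsilon)$. Both local problems have classical algorithms with running time $s^{O(\log s)}$.*

As a function of $s$, the worst-case classical query complexity is thus $s^{\Theta(\log s)}$, while the quantum time complexity is $s^{O(1)}$. The classical algorithm follows the path $t\to0$ with $O(\log s)$ Newton steps, each evaluated by random walks. Its analysis controls every coordinate and needs no box constraint.

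### 1.3 Open problems

Our lower bound concerns a worst-case row. Corollary 3.8 also estimates $\min f$, which is an average over rows and columns. We do not know whether this value is hard to estimate classically.

A polynomial dependence on $\kappa$ is necessary for quantum algorithms (Section 2.3), but we have not determined the best exponent. It would also be interesting to know whether tensor scaling admits a comparable linearization.

## 2 Classical lower bound for local matrix scaling

We first prove a lower bound for a problem on trees. Section 2.1 encodes that problem in a matrix, Section 2.2 determines the exact scaling and its gap, and Section 2.3 completes the reduction.

A *mean tree* is a complete $M$-ary tree of even height with positive values on its leaves. The value $\mathrm{val}(v)$ of an inner vertex is the arithmetic mean of the values of its children if $v$ has odd height. It is their harmonic mean if $v$ has even height. We write $\mathrm{val}$ for the value of the root.

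**Theorem 2.1.** *Let $q,k\ge1$ be integers, $D=25(q^2+1)^2$ and $\beta=3^{k+1}$. Consider a mean tree of height $2Dk$ with $N$ vertices and leaf values in $\{1/\beta,\beta\}$, where $M\ge72D^2\ln(20N)$. A randomized algorithm that distinguishes $\mathrm{val}\ge3$ from $\mathrm{val}\le1/3$ with success probability $9/10$ makes at least $\frac35(q/2)^k$ queries to the leaves.*

*Proof.* **The distributions.** A *block* is a complete $M$-ary tree of height $2D$. It turns a bit $z$ at its root into random bits at its leaves as follows.

- If $z=1$, put independent uniform signs on the edges going down from vertices of odd height. If $z=0$, do so for even height. Each root-to-leaf path then carries $D$ signs.
- The *position* $p(v)$ is the sum of the signs between the root of the block and $v$.
- Each leaf adds to its position an independent uniform *noise* from $\{-q^2,\dots,q^2\}$. Its bit is $1$ if the result is positive, and $0$ otherwise.

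Stack $k$ layers of blocks, using each leaf bit as the root bit of an independent block below it. At the bottom, replace $1$ by $\beta$ and $0$ by $1/\beta$. This defines a distribution $\mu^z$ on inputs for each top bit $z$.

**The values.** Put $\delta=1/(6D)$. Call a vertex with signed edges *balanced* if each sign occurs on at least $(1-\delta)M/2$ of them. By Hoeffding's inequality, all such vertices are balanced except with probability $2Ne^{-\delta^2M/2}\le1/10$. Assume that they are.

Consider a block with root bit $1$, and suppose that its leaves with bit $1$ have value at least $a$. Let $Y_j$ be a sum of $j$ uniform signs. We claim that a vertex $v$ with $j$ signed levels below it in the block satisfies
$$\mathrm{val}(v)\ge a(1-\delta)^j\Pr[p(v)+Y_j>q^2].$$
This holds at the leaves. At a harmonic vertex, all children have position $p(v)$, and the mean is at least the minimum. At an arithmetic vertex, the inductive step follows from balancedness.

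The variable $Y_D$ takes at most $q^2+1$ values in $[-q^2,q^2]$, each with probability at most $D^{-1/2}$. Hence $\Pr[Y_D>q^2]\ge2/5$. Since $(1-\delta)^D\ge5/6$, the root of the block has value at least $a/3$. For root bit $0$ the same argument applies to $1/\mathrm{val}$, with the two means exchanged and positions negated. By induction over the layers, $\mathrm{val}\ge3$ under $\mu^1$ and $\mathrm{val}\le1/3$ under $\mu^0$.

A correct algorithm therefore distinguishes $\mu^1$ from $\mu^0$ with advantage at least $3/5$.

**Simulating a block.** We answer queries to the leaf bits of a block while rarely reading $z$. We may assume that no query is repeated. Sample two copies of the block lazily, one for each value of $z$, with position functions $p^0$ and $p^1$.

The path to a newly queried leaf consists of a previously visited part followed by a new part. Draw one fresh sequence of signs and use it, from the top down, for the signed edges of the new part in both copies. On any initial segment of the new part, the numbers of signed edges in the two copies differ by at most one. By induction, after $j$ queries $|p^1-p^0|\le j$ at all visited vertices.

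For $j\le q$ we can therefore couple the two noises so that position plus noise agrees in the two copies, except with conditional probability $q/(2q^2+1)\le1/(2q)$. While they agree, we answer without reading $z$. At the first disagreement, or at query $q+1$, we read $z$ and continue with copy $z$ alone.

In each copy, every newly drawn variable has the correct law given the past. So the answers have the correct distribution, also for adaptive queries. If $Q$ is the number of queries made to the block, then
$$\Pr[z\text{ is read}]\le\frac{\mathbb EQ}{2q}+\Pr[Q>q]\le\frac2q\,\mathbb EQ .$$

**Composition.** We argue as in [GLSS19]. Take an algorithm for $k$ layers that makes at most $T$ queries in expectation, and run a simulator for each bottom block. The result is an algorithm for $k-1$ layers with the same output distribution and at most $2T/q$ expected queries. After $k$ such steps we have an algorithm that reads the top bit with probability at most $T(2/q)^k$. This probability bounds its advantage, so $T(2/q)^k\ge3/5$. ∎

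### 2.1 Definition of the scaling instances

Let $n$ be large and $162\le\kappa\le\exp((\ln n)^{1/4})$. Asymptotic notation in the rest of this section is uniform in $\kappa$. Let $k\ge1$ be the largest integer for which $\beta=3^{k+1}$ satisfies $2\beta^2\le\kappa$, and set
$$q=\lfloor(\ln n)^{1/16}\rfloor,\qquad M=2\lceil\kappa\ln^3n\rceil .$$
Each of $D$, $k$ and $\ln M$ is $O((\ln n)^{1/4})$. Hence $MN=n^{o(1)}$, and the hypothesis of Theorem 2.1 holds.

Attach $M$ mean trees of height $2Dk$ to a new root $o$. The first $M/2$ all carry the given leaf values, and the others have all leaf values equal to $1$. Add isolated vertices of value $1$ until there are $n$ vertices. Let $\Gamma$ consist of the leaves and the added vertices, so that $n':=|\Gamma|\ge n/2$. We connect $\Gamma$ by an expander.

**Lemma 2.2.** *There is a symmetric matrix $E$ indexed by $\Gamma$, with $M$ entries equal to $1/M$ in every row and all others zero, whose second singular value is at most $1/4$.*

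*Proof.* Take the walk on $\mathbb Z_{n'}$ with steps $\pm g_1,\dots,\pm g_{M/2}$, for independent uniform $g_i$. These $M$ steps are distinct except with probability $M^2/n'=o(1)$. Each non-trivial eigenvalue is an average of $M/2$ independent cosines of mean zero. By Hoeffding's inequality, all of them lie in $[-1/4,1/4]$ except with probability $2ne^{-M/64}=o(1)$. ∎

For $v\in\Gamma$ let $\xi_v$ be the value of $v$. For an inner vertex define
$$\xi_v=\Big(\frac1M\sum_{w\text{ child of }v}\xi_w\Big)^{-1}.$$
Inside the mean trees, $\xi_v=\mathrm{val}(v)$ at even heights and $\xi_v=1/\mathrm{val}(v)$ at odd heights. All $\xi_v$ lie in $[1/\beta,\beta]$, and $\xi_o=2/(1+\mathrm{val})$.

Define a symmetric matrix $C$ by
$$C_{vw}=\begin{cases}1/M&\text{if } vw\text{ is a tree edge},\\ E_{vw}/(\xi_v\xi_w)&\text{if } v,w\in\Gamma,\\0&\text{otherwise.}\end{cases}$$
Our instance is $A=C/(2\beta^2n)$ with uniform targets. It satisfies (1.1) with $d=M+1$. Its support does not depend on the leaf values, and a query to $A$ costs at most two leaf queries.

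### 2.2 The exact scaling and its spectral gap

Let $R_{vw}=\xi_v\xi_w/M$ if $w$ is the parent of $v$, and $R_{vw}=0$ otherwise. Extend $E$ by zeros and put $Q=E+R^T$. Then $Q$ is stochastic and
$$\mathrm{diag}(\xi)\,C\,\mathrm{diag}(\xi)=Q+R .$$
The column sums of $R$ are at most $1$, and its row sums are at most $\beta^2/M\le(\ln n)^{-3}$. Thus $\xi$ nearly scales $C$ already.

**Lemma 2.3.** *There is a vector $u$, with $u_v=(1+o(1))\xi_v$ uniformly in $v$, such that $\mathrm{diag}(u)\,C\,\mathrm{diag}(u)$ is doubly stochastic.*

*Proof.* Write $u=\xi\circ(\mathbf 1+a)$, where $\circ$ is the entrywise product. By symmetry it suffices to make all row sums equal to $1$. This means
$$(I+Q)a=-a\circ Qa-(\mathbf 1+a)\circ R(\mathbf 1+a). \tag{2.1}$$

Let $\Pi$ be the matrix whose rows all equal the uniform distribution on $\Gamma$. The walk $Q$ enters $\Gamma$ within $h=2Dk+1$ steps and then follows $E$. So $\|Q^j-\Pi\|_{\infty\to\infty}$ is at most $2$ for all $j$, and at most $\sqrt n\,4^{h-j}$ for $j\ge h$. Using $Q\Pi=\Pi$, a telescoping sum shows that
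$$(I+Q)^{-1}=\tfrac12\Pi+\sum_{j\ge0}(-1)^j(Q^j-\Pi).$$
Hence $\|(I+Q)^{-1}\|_{\infty\to\infty}=O(\ln n)$.

If $\|a\|_\infty\le(\ln n)^{-3/2}$, the right side of (2.1) has norm $O((\ln n)^{-3})$. Applying $(I+Q)^{-1}$ to it gives a vector of norm $O((\ln n)^{-2})$. Brouwer's theorem now yields a solution of (2.1) in this ball. ∎

**Lemma 2.4.** *The matrix $A$ has an exact scaling with factors at most $\kappa$, and one may take $\gamma=1/2$.*

*Proof.* The factors $\sqrt2\,\beta u_v\le2\beta^2$, used for both rows and columns, give $B=\frac1n\mathrm{diag}(u)\,C\,\mathrm{diag}(u)$. The bounds on the row and column sums of $R$ imply $\|R\|\le(\ln n)^{-3/2}$. Therefore
$$\sigma_2(nB)\le(1+o(1))\,\sigma_2(E+R+R^T)\le\tfrac14+o(1). \qquad ∎$$

### 2.3 Concluding the lower bound

**Theorem 2.5.** *There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$ and all $162\le\kappa\le\exp((\ln n)^{1/4})$. Every randomized algorithm for entry estimation or row sampling with $\varepsilon=1/10$ makes at least $(\ln n)^{c_0\ln\kappa}$ queries. This holds even for symmetric matrices with uniform targets, $\gamma=1/2$ and $d=O(\kappa\ln^3n)$.*

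*Proof.* For each of the first $M/2$ children $w$ of $o$, Lemma 2.3 gives
$$nB_{ow}=(1+o(1))\,\frac2M\cdot\frac{\mathrm{val}}{1+\mathrm{val}} .$$
The last fraction is at least $3/4$ if $\mathrm{val}\ge3$, and at most $1/4$ if $\mathrm{val}\le1/3$. An estimate of $B_{ow}$ up to a factor $1\pm\frac1{10}$ tells these cases apart. So does the frequency with which samples from row $o$ land among these children. With a constant number of repetitions, either algorithm solves the problem of Theorem 2.1. It therefore makes $\Omega((q/2)^k)$ queries, and $k=\Omega(\ln\kappa)$. ∎

The same instances show that quantum algorithms must depend polynomially on $\kappa$. Let each leaf value depend only on the last edge of its path. Then $\mathrm{val}$ is an arithmetic mean of $M$ numbers in $\{1/\beta,\beta\}$. Deciding whether none of them, or at least a $3/\beta$ fraction, equal $\beta$ is as hard as searching $\Theta(\beta)$ items. This takes $\Omega(\kappa^{1/4})$ quantum queries [BBBV97].

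## 3 Quantum resolvent method for matrix and operator scaling

Section 3.1 writes matrix and operator scaling as one equation. Section 3.2 solves a regularized version of it by a resolvent, and Section 3.3 controls the limit of vanishing regularization. Section 3.4 gives the algorithms.

### 3.1 A common form for both problems

A circuit *block-encodes* a matrix if it implements that matrix when its ancillas are prepared and postselected in $|0\rangle$. We ignore rounding errors in arithmetic and rotations, which can be made negligible at polylogarithmic cost. For each problem we define an algebra $\mathcal A$ of $2n\times2n$ matrices, a functional $\varphi$, a map $\Phi\colon\mathcal A\to\mathcal A$, and an operator $V\colon\mathbb C^{2n}\to\mathbb C^{2n}\otimes\mathcal E$.

**Matrix scaling.** Let $\mathcal V$ be the set of the $2n$ rows and columns, and let $\pi=(r,c)/2$. For a row $i$ and a column $j$, put $W_{ij}=A_{ij}/r_i$ and $W_{ji}=A_{ij}/c_j$. All other entries of $W$ are zero. Let $\mathcal A$ be the diagonal matrices, and set
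$$\varphi(\mathrm{diag}\,u)=\langle\pi,u\rangle,\qquad\Phi(\mathrm{diag}\,u)=\mathrm{diag}(Wu),\qquad V|v\rangle=\sum_k\sqrt{W_{v,w(v,k)}}\;|w(v,k)\rangle|v,k\rangle .$$
Here $k$ runs over the non-empty slots of $v$, and $w(v,k)$ is the position stored in slot $k$. To block-encode $V$, prepare a uniform superposition over slots, query, rotate an ancilla to amplitude $\sqrt{dW_{vw}}\le1$, and uncompute the value.

**Operator scaling.** The input consists of $d\le\mathrm{poly}(n)$ matrices $K_k\in\mathbb C^{n\times n}$. A query applies a block-encoding of $K_k$, or its inverse, controlled on $k$. Let $\mathcal A$ be the block-diagonal matrices $X=X^+\oplus X^-$ with two $n\times n$ blocks. Let $\varphi=\mathrm{tr}/(2n)$ and $\pi_{\min}=1/(2n)$, and set
$$\Phi(X)=\frac1d\sum_kK_kX^-K_k^\dagger\ \oplus\ \frac1d\sum_kK_k^\dagger X^+K_k,\qquad V=\frac1{\sqrt d}\sum_k\begin{pmatrix}0&K_k\\K_k^\dagger&0\end{pmatrix}\otimes|k\rangle .$$

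Let $S=I\oplus(-I)$, which commutes with $\mathcal A$. In both cases the following hold for $X,Y\in\mathcal A$.

1. $\varphi$ is a tracial state, $\varphi(S)=0$, and $\pi_{\min}\|X\|^2\le\varphi(X^\dagger X)\le\|X\|^2$.
2. $\varphi(\Phi(X)Y)=\varphi(X\Phi(Y))$ and $\Phi(SX)=-S\Phi(X)$.
3. $\Phi(X)=V^\dagger(X\otimes I)V$, and $V$ is block-encoded with $O(1)$ queries and $\widetilde O(1)$ gates. In particular $\Phi$ is completely positive and $\Phi(I)\preceq I$.

An *exact scaling* is a positive definite $X\in\mathcal A$ with $X^{-1}=\Phi(X)$. In the first case its diagonal lists the scaling factors. In the second case the equation says that the operators $d^{-1/2}(X^+)^{1/2}K_k(X^-)^{1/2}$ define a unital, trace-preserving map.

We assume that there is an exact scaling $X_*\preceq\kappa I$. By property 3, also $X_*\succeq I/\kappa$.

### 3.2 Linearizing the regularized equation

For $t>0$ consider the equation
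$$X^{-1}=tI+\Phi(X). \tag{3.1}$$
Let $\mathcal F=\bigoplus_{j\ge0}\mathbb C^{2n}\otimes\mathcal E^{\otimes j}$, and let $\iota$ be the inclusion of level $j=0$. Let $L$ map each level to the next one by $V\otimes I$. Put $H=L+L^\dagger$, so that $\|H\|\le2$.

**Lemma 3.1.** *Equation (3.1) has exactly one positive definite solution in $\mathcal A$, namely*
$$X_t=\iota^\dagger\,t(t^2+H^2)^{-1}\iota .$$

*Proof.* Let $H_h$ be the compression of $H$ to levels $0,\dots,h$, and let $G_h=\iota^\dagger(t+\mathrm iH_h)^{-1}\iota$. Then $G_0=I/t$.

On levels $1,\dots,h+1$ the last tensor factor is never acted on. The compression of $H$ to these levels is therefore $H_h\otimes I_{\mathcal E}$. Level $0$ is coupled to them by $(\iota\otimes I)V$. The Schur complement formula gives
$$G_{h+1}=\big(tI+V^\dagger(G_h\otimes I)V\big)^{-1}.$$
By induction, each $G_h$ is a positive definite element of $\mathcal A$, and $G_{h+1}=(tI+\Phi(G_h))^{-1}$.

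Since $H_h\to H$ strongly, $G_h$ converges to $G=\iota^\dagger(t+\mathrm iH)^{-1}\iota$. Thus $G$ is a positive definite solution of (3.1). It equals its own Hermitian part, which is $X_t$.

For uniqueness, let $X$ and $Y$ be solutions. Let $\lambda\ge1$ be minimal with $X\preceq\lambda Y$ and $Y\preceq\lambda X$. If $\lambda>1$, then $X^{-1}\preceq tI+\lambda\Phi(Y)\prec\lambda Y^{-1}$, so $Y\prec\lambda X$. Likewise $X\prec\lambda Y$, which contradicts minimality. ∎

**Lemma 3.2.** *For all $t>0$ we have $X_t\preceq\kappa^2I$.*

*Proof.* Let $a$ be minimal with $X_t^+\preceq aX_*^+$, and let $b$ be maximal with $X_t^-\succeq bX_*^-$. The two blocks of (3.1) give
$$(X_t^+)^{-1}\succeq(t/\kappa+b)(X_*^+)^{-1},\qquad (X_t^-)^{-1}\preceq(t\kappa+a)(X_*^-)^{-1}.$$
So $1/a\ge t/\kappa+b$ and $1/b\le t\kappa+a$. Equivalently,
$$ta/\kappa\le1-ab\le t\kappa b .$$
Hence $ab\le1$ and $a\le\kappa^2b$, which together give $a\le\kappa$. The bound on the other block follows by symmetry. ∎

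### 3.3 Removing the regularization

Exact scalings remain exact under $X^+\oplus X^-\mapsto\lambda X^+\oplus\lambda^{-1}X^-$. Applying this to $X_*$ with a suitable $\lambda\in[1/\kappa,\kappa]$ gives an exact scaling $X_0$ with
$$\varphi(SX_0)=0,\qquad\kappa^{-2}I\preceq X_0\preceq\kappa^2I .$$
Define
$$P(Z)=X_0^{1/2}\,\Phi\big(X_0^{1/2}ZX_0^{1/2}\big)\,X_0^{1/2}.$$
This map is unital and completely positive, so it does not increase the operator norm. It inherits property 2, and is self-adjoint for the inner product $\varphi(X^\dagger Y)$.

The *gap assumption* is that the second largest eigenvalue of $P$ is at most $1-\gamma$. For matrix scaling, $P$ is the random walk on the bipartite graph with weights $B$, so this agrees with the definition in Section 1. Put
$$\tau=\frac{3+\ln(1/\pi_{\min})}\gamma,\qquad t_0=\frac1{100\,\tau^2\kappa^2}.$$

**Lemma 3.3.** *There is an $\mathcal A$-valued function $\Delta(t)$, continuous on the complex disc $|t|\le t_0$ and holomorphic inside it, such that $\|\Delta(t)\|\le|t|/t_0$ and*
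$$X_t=X_0^{1/2}(I+\Delta(t))X_0^{1/2}\qquad(0<t\le t_0).$$

In particular $X_0=\lim_{t\to0}X_t$, so the input determines $X_0$.

*Proof.* In terms of $Z=X_0^{-1/2}XX_0^{-1/2}$, equation (3.1) reads
$$ZP(Z)+tZX_0=I. \tag{3.2}$$
Its linearization at $t=0$, $Z=I$ is singular, because $P(S)=-S$. We first remove this degeneracy.

Let $\ell(Z)=\varphi(SZX_0)/\varphi(X_0)$. Then $|\ell(Z)|\le\|Z\|$, $\ell(I)=0$ and $\ell(S)=1$. Consider
$$ZP(Z)+tZX_0+\ell(Z)S=I. \tag{3.3}$$
Properties 1 and 2 give $\varphi(SZP(Z))=\varphi(P(SZ)Z)=-\varphi(SZP(Z))$, so this quantity vanishes for every $Z$. Apply $\varphi(S\,\cdot)$ to both equations. From (3.2) we get $t\ell(Z)=0$, and from (3.3) we get $(t\varphi(X_0)+1)\ell(Z)=0$. The two equations are therefore equivalent for $0<|t|\le t_0$.

With $Z=I+\Delta$, equation (3.3) becomes
$$J(\Delta)=-t(I+\Delta)X_0-\Delta P(\Delta),\qquad\text{where } J(\Delta)=\Delta+P(\Delta)+\ell(\Delta)S. \tag{3.4}$$

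We claim that $J$ is invertible and $\|J^{-1}\|\le3\tau$. Let $\bar P=(\mathrm{id}+P)/2$. If $\varphi(F)=0$, the gap assumption and property 1 give
$$\|\bar P^j(F)\|\le\min\{1,\ \pi_{\min}^{-1/2}(1-\gamma/2)^j\}\,\|F\| .$$
These bounds sum over $j\ge0$ to at most $\tau\|F\|$. Given $G\in\mathcal A$, set
$$G'=G-\varphi(SG)S,\qquad\Delta'=\tfrac12S\sum_{j\ge0}\bar P^j(SG').$$
Here $\varphi(SG')=0$ and $\|G'\|\le2\|G\|$, so $\|\Delta'\|\le\tau\|G\|$. The identity $(\mathrm{id}+P)(SF)=2S(\mathrm{id}-\bar P)(F)$ shows that $\Delta'+P(\Delta')=G'$. Hence $J$ maps $\Delta'+(\varphi(SG)-\ell(\Delta'))S$ to $G$. This preimage has norm at most $(2\tau+1)\|G\|$, which proves the claim.

Now apply $J^{-1}$ to (3.4) and view the result as a fixed-point equation on the ball $\|\Delta\|\le\rho:=1/(12\tau)$. For $|t|\le t_0$ the image has norm at most $3\tau(2\kappa^2t_0+\rho^2)\le\rho$. The Lipschitz constant is at most $3\tau(\kappa^2t_0+2\rho)\le0.6$. The iterates starting from $0$ are polynomials in $t$, and they converge uniformly to the unique fixed point $\Delta(t)$. Since $\Delta(0)=0$, the Schwarz lemma gives the stated bound.

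Finally let $0<t\le t_0$ and $Z=I+\Delta(t)$. Taking adjoints in $Z^{-1}=tX_0+P(Z)$ shows that $Z^\dagger$ also solves (3.2). It lies in the same ball, so $Z=Z^\dagger\succ0$. Lemma 3.1 identifies $X_0^{1/2}ZX_0^{1/2}$ with $X_t$. ∎

**Corollary 3.4.** *For every integer $p\ge1$ there are explicit nodes $t_1,\dots,t_p\in[t_0/(12p^2),\,t_0/3]$ and real coefficients $\lambda_j$ with $\sum_j|\lambda_j|\le2p$ such that*
$$\Big\|X_0-\sum_j\lambda_jX_{t_j}\Big\|\le2\kappa^22^{-p}.$$

*Proof.* Take the Chebyshev nodes $t_j=\frac{t_0}3\sin^2\frac{(2j-1)\pi}{4p}$ of $[0,t_0/3]$. Let $\lambda_j$ be the value at $0$ of the $j$-th Lagrange polynomial. After mapping the interval to $[-1,1]$, that polynomial is $\frac1p\big(1+2\sum_{k=1}^{p-1}T_k(x_j)T_k(x)\big)$, where $T_k$ are the Chebyshev polynomials. So $|\lambda_j|\le2$.

Let $X(t)$ be the holomorphic extension from Lemma 3.3, which has norm at most $2\kappa^2$. Hermite's interpolation formula gives
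$$X_0-\sum_j\lambda_jX_{t_j}=\frac1{2\pi\mathrm i}\oint_{|t|=t_0}\frac{X(t)}t\prod_{j=1}^p\frac{-t_j}{t-t_j}\,dt .$$
Each factor in the product has modulus at most $1/2$. ∎

### 3.4 Quantum local scaling

We use two standard results.

- **Polynomial transformation** [GSLW19, Thm. 56 (arXiv)]. Suppose a Hermitian matrix $H'$ is block-encoded with $a$ ancillas, and $g$ is a real polynomial of degree $h$ with $|g|\le1/2$ on $[-1,1]$. Then $g(H')$ can be block-encoded with error $\delta$ using $O(h)$ calls to the block-encoding and its inverse, and $O((a+1)h)$ further gates. The circuit is computable in classical time $\mathrm{poly}(h,\log(1/\delta))$.
- **Amplitude estimation** [BHMT02]. The modulus of an amplitude of a circuit can be estimated to additive error $\delta$, with bounded error probability, using $O(1/\delta)$ calls.

**Lemma 3.5.** *Let $t_1,\dots,t_p\in[t,1]$, let $\lambda_j$ be real with $\sum_j|\lambda_j|\le\Lambda$ and $\Lambda\ge1$, and let $0<\eta\le1/2$. Put $\alpha=4\Lambda/t$. One can block-encode a matrix $\widetilde X/\alpha$ with $\|\widetilde X-\sum_j\lambda_jX_{t_j}\|\le\eta$, using $O(h)$ queries and $\widetilde O(h^2)$ gates, where $h=O(t^{-1}\log(\Lambda/(t\eta)))$.*

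*Proof.* By Lemma 3.1 the target is $\iota^\dagger F(H)\iota$, where $F(x)=\sum_j\lambda_jt_j/(t_j^2+x^2)$. On the real line $|F|\le\Lambda/t$. In the strip $|\mathrm{Im}\,x|\le t/2$, the function $F$ is holomorphic and bounded by $2\Lambda/t$.

This strip contains the Bernstein ellipse of $[-2,2]$ with parameter $1+t/4$. The degree-$h$ Chebyshev truncation $g$ of $F$ therefore has error at most $16\Lambda t^{-2}(1+t/4)^{-h}$ on $[-2,2]$ [Tre13, Thm. 8.2]. For $h$ as stated, this is at most $\eta/2$. In particular $|g|\le\alpha/2$ on $[-2,2]$. Since $H$ changes the level by one, $\iota^\dagger g(H)\iota=\iota^\dagger g(H_h)\iota$.

It remains to block-encode $H_h/2$. Use a system register, a counter $j$, and $h$ registers for $\mathcal E$. Level $j$ is represented by the states in which the registers beyond the $j$-th are zero. To implement $L$:

1. Raise an ancilla flag unless $j<h$ and register $j+1$ is zero.
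2. Apply the block-encoding of $V$ to the system and register $j+1$.
3. Increment $j$.

This costs $O(1)$ queries and $\widetilde O(h)$ gates. The encoded operator and its adjoint both preserve the span of the represented levels, and their average acts there as $H_h/2$. One more control qubit implements this average. Now apply the polynomial transformation to $g(2x)/\alpha$, treating the counter and the $h$ registers as ancillas of the final circuit. ∎

**Theorem 3.6.** *For matrix or operator scaling with parameters $\kappa,\gamma$, and for $0<\eta\le1/2$, one can block-encode a matrix $\widetilde X/\alpha$ with $\|\widetilde X-X_0\|\le\eta$ and $\alpha=\widetilde O(\kappa^2/\gamma^2)$. The circuit uses $\widetilde O(\kappa^2/\gamma^2)$ queries and $\widetilde O(\kappa^4/\gamma^4)$ gates. It is computable in classical time $\mathrm{poly}(\kappa,1/\gamma,\log(n/\eta))$.*

*Proof.* Combine Corollary 3.4, for $p=\lceil\log_2(4\kappa^2/\eta)\rceil$, with Lemma 3.5 at error $\eta/2$. ∎

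**Corollary 3.7.** *Entry estimation takes $\widetilde O(\kappa^6/(\gamma^4\varepsilon))$ quantum queries and time $\mathrm{poly}(\kappa,1/\gamma,\log(n/\varepsilon))/\varepsilon$. Row sampling takes quantum time $\mathrm{poly}(\kappa,1/\gamma,\log(n/\varepsilon))$.*

*Proof.* Write $X_0=\mathrm{diag}(u)$, and let $U$ be the circuit of Theorem 3.6 with $\eta=\varepsilon/(10\kappa^2)$. Then
$$a_v:=|\langle v,0|U|v,0\rangle|=(1\pm\varepsilon/10)\,u_v/\alpha\ \ge\ 1/(2\kappa^2\alpha).$$
Amplitude estimation finds $a_v$ up to a factor $1\pm\varepsilon/10$ with $O(\kappa^2\alpha/\varepsilon)$ calls to $U$. Since $B_{ij}=A_{ij}u_iu_j$, the first claim follows.

For sampling we use the square-root Bernoulli factory (see [MP05]). Running $U$ on $|v,0\rangle$ and testing for the outcome $(v,0)$ is a coin with heads probability $a_v^2$. The coefficients in $1-\sqrt{1-y}=\sum_{k\ge1}b_ky^k$ form a probability distribution. Repeat the following trial until it produces an output.

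1. Choose a uniform slot of row $i$. If it contains $A_{ij}$, continue with probability $dW_{ij}$. In all other cases the trial fails.
2. Draw $k$ with probability $b_k$, and toss the coin for column $j$ up to $k$ times.
3. Output $j$ if some toss gives heads.

Step 3 succeeds with probability $1-\sum_kb_k(1-a_j^2)^k=a_j$. Capping $k$ at $k_{\max}=\widetilde O(\kappa^4\alpha^2)$ lowers this by at most $(1-a_j^2)^{k_{\max}}\le\varepsilon a_j/10$. A trial then outputs $j$ with probability
$$(1\pm\varepsilon/4)\frac{W_{ij}u_j}\alpha=\frac{1\pm\varepsilon/4}{\alpha u_i}\cdot\frac{B_{ij}}{r_i}.$$
Among $\widetilde O(\kappa^2\alpha)$ trials, one succeeds with probability at least $1-\varepsilon/2$. The first output is within total variation distance $\varepsilon/2$ of the target. ∎

**Corollary 3.8.** *Without a gap assumption, any requested coordinate of an $O(\varepsilon)$-$\ell_1$-scaling can be computed with $\widetilde O(\kappa^6/\varepsilon^3)$ quantum queries and time $\mathrm{poly}(\kappa,1/\varepsilon,\log n)$. If one can sample from $r$ and $c$, then $\min f$ can be estimated to additive error $O(\varepsilon)$ in time $\mathrm{poly}(\kappa,1/\varepsilon,\log n)$.*

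*Proof.* Let $t=\varepsilon/\kappa^2$ and $X_t=\mathrm{diag}(u)$. By Lemma 3.2 and (3.1), we have $1/(2\kappa^2)\le u_v\le\kappa^2$ and
$$u_v(Wu)_v=1-tu_v\in[1-\varepsilon,1].$$
So any estimates of the $u_v$ with relative error $\varepsilon$ make every marginal correct up to a factor $1\pm O(\varepsilon)$. Lemma 3.5 with $p=1$, followed by amplitude estimation, gives such an estimate with $\widetilde O(\kappa^2/(\varepsilon t^2))$ queries and failure probability $1/\mathrm{poly}(n)$.

By (3.1), the vector $\ln u$ minimizes the convex function $f+t(\langle r,e^x\rangle+\langle c,e^y\rangle)$. Comparing with $X_*$ gives $0\le f(\ln u)-\min f\le2t\kappa$. Hence
$$\min f=1-2\,\mathbb E_{v\sim\pi}[\ln u_v]\pm O(\varepsilon),$$
and $O(\ln^2(\kappa)/\varepsilon^2)$ samples of $v$ suffice. ∎

**Corollary 3.9.** *Consider operator scaling instances whose query operation is given by a circuit, with $\kappa$ and $1/\gamma$ written in unary. Estimating $\langle0|X_0^+|0\rangle\langle0|X_0^-|0\rangle$ up to a factor $1\pm\frac1{10}$ is complete for promise-BQP. Hardness holds even when each $K_k$ has at most five non-zero entries per row and column, all efficiently computable.*

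*Proof.* Membership follows from Theorem 3.6 as in Corollary 3.7.

For hardness we adapt the clock construction of [HHL09]. Given a circuit with error probability at most $1/10$, let $R$ run it, apply a Pauli $Z$ to the output qubit, and undo it. Then $R^2=I$. The number $z=\langle0|R|0\rangle$ satisfies $|z|\ge4/5$, and its sign gives the answer. Write $R=R_T\cdots R_1$ in two-qubit gates, with $T$ a power of two. Define
$$U=\sum_{j=0}^{T-1}|j+1\bmod T\rangle\langle j|\otimes R_{j+1},\qquad\omega=2^{-1/T},\qquad C=\tfrac12(I-\omega U).$$
Suppose these act on $b$ qubits. Let $K_k=C\sigma_k$, where $\sigma_k$ runs over the $4b$ ways of applying one of the four Pauli matrices to one qubit.

Then $(CC^\dagger)^{-1}\oplus I$ is an exact scaling, so $\kappa=O(T^2)$. The scaled map depolarizes a random qubit and then applies a unitary, so $\gamma=1/b$. The Poisson kernel expansion gives
$$(CC^\dagger)^{-1}=\frac4{1-\omega^2}\sum_{j\in\mathbb Z}\omega^{|j|}U^j .$$
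The entry $\langle0|U^j|0\rangle$ equals $1$ if $j$ is an even multiple of $T$, equals $z$ if it is an odd multiple, and vanishes otherwise. The quantity to be estimated is therefore $\frac{4(5+4z)}{3(1-\omega^2)}$. An estimate reveals the sign of $z$. ∎

## 4 Classical Newton method for local matrix scaling

We return to matrix scaling and prove that Theorem 2.5 is tight in terms of $s$. Section 4.1 analyzes one Newton step, and Section 4.2 evaluates a sequence of steps locally.

### 4.1 Progress of a single step

Add to $\mathcal V$ an absorbing state $\partial$, with $W_{v\partial}=1$ for all $v$. An iterate is a vector $h$ on $\mathcal V\cup\{\partial\}$, where $t=e^{h_\partial}$ is the current regularization parameter. For $v\in\mathcal V$ define
$$Z_v=\sum_{w\in\mathcal V\cup\{\partial\}}W_{vw}e^{h_w},\qquad\rho_v=h_v+\ln Z_v,\qquad p_v(w)=\frac{W_{vw}e^{h_w}}{Z_v}.$$
The *residual* $\rho$ vanishes exactly when $(e^{h_v})_{v\in\mathcal V}$ is the diagonal of $X_t$.

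The distributions $p_v$ define a random walk. Let $P$ now denote its transition matrix restricted to $\mathcal V$, let $k_v=p_v(\partial)$, and let $G=(I-P)^{-1}$. Then $G$ is non-negative and $Gk=\mathbf 1$. We measure progress by
$$\eta(h)=\big\|\,G|\rho|\,\big\|_\infty ,$$
the largest expected total residual along a walk. This choice is inspired by the use of BMO norms for quadratic backward stochastic differential equations [Tev08].

The Newton step $a$ with parameter $\theta\ge0$ has $a_\partial=-\theta$ and solves $a_v+\mathbb E_{p_v}a=-\rho_v$. On $\mathcal V$ this means
$$a=(I+P)^{-1}(\theta k-\rho)=\sum_{j\ge0}(-P)^j(\theta k-\rho). \tag{4.1}$$

**Lemma 4.1.** *If $\eta(h)+\theta\le\zeta$ and $0<\zeta\le1/16$, then $\|a\|_\infty\le\zeta$ and $\eta(h+a)\le4\zeta^2$.*

*Proof.* By (4.1), $|a|\le G(\theta k+|\rho|)\le\zeta$ entrywise. Let $q_v$ be the variance of $a$ under $p_v$, and use primes for quantities at $h+a$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
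$$\rho'_v=\ln\mathbb E_{p_v}e^{a-\mathbb E_{p_v}a}\in[0,q_v].$$
It therefore suffices to bound $G'q$.

We first bound $g=Gq$. With squares taken entrywise,
$$q=Pa^2+\theta^2k-(a+\rho)^2\le(P-I)a^2+\theta^2k+2\zeta|\rho| .$$
Applying $G$ gives $0\le g\le\theta^2+2\zeta\eta(h)\le2\zeta^2$.

Next we pass to the new walk. Since $p'_v(w)$ is proportional to $p_v(w)e^{a_w}$, the relative entropy satisfies
$$\mathrm{KL}(p'_v\|p_v)\le\frac{\mathrm{Var}_{p_v}(e^a)}{(\mathbb E_{p_v}e^a)^2}\le e^{4\zeta}q_v\le2q_v .$$
Put $\lambda=1/(2\zeta^2)$ and $\psi=\ln(1+\lambda g)\in[0,\ln2]$, with $\psi_\partial=0$. The Gibbs variational inequality and $Pg=g-q$ give
$$(P'\psi)_v\le\mathrm{KL}(p'_v\|p_v)+\ln\mathbb E_{p_v}e^\psi\le2q_v+\ln(1+\lambda g_v-\lambda q_v)\le\psi_v-(\lambda/2-2)q_v .$$
Thus $(\lambda/2-2)q\le(I-P')\psi$. Applying $G'$ yields $G'q\le\ln2/(\lambda/2-2)\le4\zeta^2$. ∎

**Lemma 4.2.** *Let $0<t_*\le1$ and $T=3/t_*^2$. Suppose that $\eta(h)\le1/32$ and $t\ge t_*$. Then $k_v\ge1/T$ for all $v$. Moreover, changing each coordinate of $h$ on $\mathcal V$ by at most $\delta\le1/4$ increases $\eta$ by at most $5T\delta$.*

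*Proof.* We have $e^{h_v}=e^{\rho_v}/Z_v\le2/t$. So $Z_v\le t+2/t$, and $k_v\ge t^2/(t^2+2)\ge1/T$.

Use tildes for the perturbed quantities. Residuals change by at most $2\delta$, and transition probabilities by a factor of at most $e^{2\delta}$. In the $\infty\to\infty$ norm, $\|\widetilde G\|\le2T$ and $\|\widetilde P-P\|\le4\delta$. The identity $\widetilde G=G+\widetilde G(\widetilde P-P)G$ now gives
$$\eta(\widetilde h)\le\eta(h)+8T\delta\,\eta(h)+4T\delta . \qquad ∎$$

### 4.2 Classical local scaling

**Theorem 4.3.** *Let $\varepsilon\le1/2$ and $s=d\kappa\ln(n)/(\gamma\varepsilon)$. Entry estimation and row sampling have classical randomized algorithms with running time $s^{O(\log s)}$.*

*Proof.* Set $t_*=\varepsilon t_0$, $T=3/t_*^2$ and $\delta=\varepsilon/(320T)$. We first analyze the iteration assuming that each step (4.1) is computed with error at most $\delta$ in every coordinate.

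Start at $t=8$ and $h_v=-\ln8$. The residuals and the row sums of $P$ then lie in $[0,1/64]$, so $\eta\le1/32$. Take steps with $\theta\le1/32$ until $t=t_*$. By Lemmas 4.1 and 4.2, after each step
$$\eta\le1/64+\varepsilon/64\le1/32 .$$
Then take steps with $\theta=0$. Each replaces $\eta$ by at most $\eta/8+\varepsilon/64$, so $O(\log(1/\varepsilon))$ of them reach $\eta\le\varepsilon$. The total number of steps is $N=O(\log s)$.

From the final iterate, exact steps with $\theta=0$ would move a total distance of at most $\sum_{j\ge0}8^{-j}\varepsilon\le2\varepsilon$. They would converge to a point with zero residual. So every final $h_v$ is within $2\varepsilon$ of $\ln(X_{t_*})_{vv}$. By Lemma 3.3 it is within $O(\varepsilon)$ of $\ln(X_0)_{vv}$. After adjusting $\varepsilon$ by a constant factor, two such values solve entry estimation, and $d$ of them solve row sampling.

It remains to compute one coordinate. By (4.1), $a_v$ is the expected alternating sum of $\theta k-\rho$ along the walk from $v$ until absorption. Each term has modulus at most $1$, and each move is absorbed with probability at least $1/T$. Truncate the walks at length $O(T\log(T/\delta))$. By Hoeffding's inequality, the average over $s^{O(1)}$ walks has error at most $\delta$, except with probability $\varepsilon/(20nN)$. If all $2nN$ coordinates were computed in this way, they would all be accurate with probability at least $1-\varepsilon/10$.

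We compute only the coordinates that are needed, recursively, and store them so that repeated requests get the same answer. One move of a walk needs $d$ queries and $d+1$ coordinates of the previous iterate. The recursion therefore has branching $s^{O(1)}$ and depth $O(\log s)$. ∎

For $\kappa=\ln n$, the instances of Theorem 2.5 have $s=\Theta(\ln^6n)$ and require $s^{\Omega(\log s)}$ queries. The exponent in Theorem 4.3 is therefore optimal up to a constant factor.
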